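# Deleting the Query Path: What Reusable Graph Caches Know about Separators

Claude

*Autonomous unpublished manuscript*

## Abstract

A reusable graph cache is computed before any query arrives, and therefore on the intact graph. We ask what it reveals about the graph $G-P$ that remains when the query path $P$ is deleted. We show that joint reading of an unmarked two-dimensional folklore Weisfeiler–Leman (2-FWL) cache gives the number of strongly connected components of $G-P$, for every digraph and every query length.

For undirected graphs of maximum degree $\Delta$, the Weisfeiler–Leman colors of the subqueries of length $\lfloor\log_2\Delta\rfloor+2$ already determine the number of components, however large the graph and the query are. This order is optimal for every $\Delta\ge3$, even for an encoder that computes automorphism orbits. The previous bound, due to Kiefer and Neuen, was the size of the deleted set. Order $O(\log^2\Delta)$ also determines the sizes of the components, whereas the number of spanning trees of $G-P$ requires linear order at degree four.

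Finally, we characterize the connected patterns whose homomorphisms into $G-P$ can be counted by ordered selection, joint reading, and path marking. They are, respectively, the patterns with no vertex of degree at least three, those with at most one such vertex, and those of treewidth at most two.

## 1 Introduction

Many questions about a path concern what is left without it. When the routers along a route fail, an operator needs to know whether the network splits, and into which pieces. In a splicing graph, the pieces left by removing an isoform contain the alternatives that it does not use.

Guichaoua and Laine (2026) compare three ways to answer path queries with 2-FWL colors. *Ordered selection* reads the cached colors of pairs of path vertices. *Joint reading* combines the cached colors between the path and one further vertex, then pools over that vertex. *Path marking* labels the path and encodes the graph again. They prove that each is strictly more expressive than the one before.

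Deletion appears to call for marking. The cache has never seen $G-P$, and connectivity compares two off-path vertices, while a joint reader sees only one at a time. This raises three questions. Can an unmarked cache tell whether the path disconnects the graph? How many path vertices must be examined together to do so? Which features of $G-P$ do require marking?

**Separators and Weisfeiler–Leman refinement.** Detecting cut vertices is a standard test of graph networks (Zhang et al., 2023). Kiefer, Ponomarenko and Schweitzer (2019) used walk counts to show that 3-FWL detects separating pairs. Kiefer and Neuen (2022) lowered the dimension to two, and deduced that $k$-FWL detects separators of size $k\ge2$. They remark that the earlier walk-counting argument is unavailable with three variables. Their structural proof also yields component sizes and the decomposition into 3-connected components. Levet, Rombach and Sieger (2023) study separator detection in logarithmically many rounds. The Kiefer–Neuen theorem underlies recent work on planar graphs (García et al., 2026) and is related to sparse variants of 2-FWL (Chen et al., 2026). To our knowledge, no bound independent of the size of the separator was known.

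**Walk counts and failure oracles.** Walks avoiding a vertex set are counted by a Schur complement (Godsil, 1993). Low-rank updates of this kind give reachability oracles under failures (van den Brand and Saranurak, 2019). It is also classical that eigenvalues and graph angles decide connectedness (Cvetković, Rowlinson and Simić, 1997). We combine these two ideas with the bound on the size of a null design (Frankl and Pach, 1983; Kahn, Linial and Samorodnitsky, 1996). Jiang, Parter and Petruschka (2025) give oracles and labeling schemes for vertex cuts. Their labels use vertex identifiers, and their bounds concern space and time. The caches considered here are equivariant, and our bounds concern information.

**Homomorphism counts.** Homomorphism counts describe Weisfeiler–Leman refinement exactly (Dvořák, 2010; Neuen, 2024) and provide a scale for comparing graph networks (Zhang et al., 2024). We apply this scale to $G-P$. Our witnesses adapt the parity construction of Cai, Fürer and Immerman (1992), in the form used by Roberson (2022).

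**Contributions.**

1. **Components from an unmarked cache.** The number of strong components of $G-P$ is a sum of vertex weights that a joint reader can compute after $\lceil\log_2 n\rceil+2$ refinement rounds (Theorem 1). The two-vertex case gives a short proof that 2-FWL detects separating pairs, and extends this fact to digraphs.

2. **The exact order of separator detection.** For separators of size at most $k$ in graphs of maximum degree $\Delta$, with $k,\Delta\ge3$, the least sufficient cache order is $\min\{k,\lfloor\log_2\Delta\rfloor+2\}$ (Theorem 3, Corollary 8). Component sizes are also determined at an order depending only on $\Delta$ (Theorem 4).

3. **An exact hierarchy under deletion.** We classify the countable patterns at each level of access (Theorem 5). Familiar graph parameters separate the levels (Proposition 7), as summarized below.

| Access | Parameter of $G-P$ first available | Countable connected patterns |
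|---|---|---|
| Ordered selection | adjacency spectrum | no vertex of degree $\ge3$ |
| Joint reading | number of components | at most one vertex of degree $\ge3$ |
| Path marking | number of spanning trees | treewidth $\le2$ |

## 2 Graph Caches and Deletion Queries

We first recall the three access profiles, and then define higher-order versions of selection.

**Graphs and queries.** A digraph $G$ has a vertex set $V$ of size $n$ and a binary adjacency matrix $A$ with zero diagonal. A *graph* is a digraph with $A=A^\top$. A query is a sequence $P=(p_1,\dots,p_k)\in V^k$ with $k\ge1$. Consecutive vertices need not be adjacent. We write $S$ for the set of query vertices, $G-P$ for the subdigraph induced by $V\setminus S$, and $\operatorname{comp}$ for the number of strong components. For $I\subseteq[k]$, the subquery $P_I$ keeps the positions in $I$. In a graph, the *attachment set* of a component $C$ of $G-P$ is the set of positions $s$ such that $p_s$ has a neighbor in $C$.

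**Pair colors.** The 2-FWL colors are
$$
c^0_{ij}=(A_{ij},A_{ji},\mathbf 1_{\{i=j\}}),\qquad
c^{r+1}_{ij}=\bigl(c^r_{ij},\{\!\{(c^r_{iu},c^r_{uj}):u\in V\}\!\}\bigr).
$$
The stable color $c^\star_{ij}$ is the sequence of these colors. Colors are formal objects and can be compared between inputs. We say that one quantity *determines* another if any two inputs that agree on the first also agree on the second.

We use the following standard facts (see the appendices of Guichaoua and Laine, 2026). The color $c^\star_{ij}$ determines $c^\star_{ji}$, $c^\star_{ii}$ and $c^\star_{jj}$. It also determines the multiset $\{\!\{(c^\star_{iu},c^\star_{uj}):u\in V\}\!\}$ and the multiset of all stable colors of $G$.

**Access profiles.** The *block* of a query is $(c^\star_{p_sp_t})_{s,t}$, and the *column* of a vertex $u$ is $(c^\star_{p_su})_s$. The profiles of Guichaoua and Laine record $n$, $k$, and the following data.

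- The selected profile $\Psi_{\mathrm{ST}}$ records the block.
- The joint profile $\Gamma$ records the multiset of columns. We write $\Gamma^{(r)}$ when $c^r$ replaces $c^\star$.
- The marked profile $\Psi_{\mathrm{PM}}$ records the stable colors of the pairs $(p_s,p_s)$ after every vertex has been labeled with the positions at which it occurs.

Each profile determines those listed before it, and $\Psi_{\mathrm{ST}}$ determines $\Gamma$ when $k\le2$.

**Higher-order selection.** An *equivariant cache of order $d$* assigns a state to every $d$-tuple of vertices, invariantly under isomorphism. Selection reads the states of the $d$-tuples of query vertices. For $d\ge2$, we compare two queries of the same length in three ways.

- Queries $P,Q$ in one graph are *$d$-conjugate* if, whenever $|I|\le d$, some automorphism maps $P_I$ to $Q_I$. This is the relation behind the arity of a permutation group (Cherlin, Martin and Saracino, 1996). Selection from an equivariant cache of order $d$ cannot separate such queries.
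- Inputs $(G,P)$ and $(H,Q)$ are *$d$-equivalent* if selection from the stable $d$-FWL coloring gives the same result on both.
- The *$d$-row profile* is $\Gamma_d(G,P)=(\Gamma(G,P_I))_{1\le|I|\le d}$. It describes a reader of the pair cache that combines at most $d$ rows before pooling.

Let $\mathsf C^m$ denote first-order logic with counting quantifiers and $m$ variables. By Cai, Fürer and Immerman (1992), $d$-equivalence means that $P_I$ and $Q_I$ satisfy the same $\mathsf C^{d+1}$ formulas whenever $|I|\le d$. On any two given digraphs, each stable pair color is defined by a $\mathsf C^3$ formula. The multiplicity of a column of $P_I$ is then expressed by $\exists^{=m}y\bigwedge_{s\in I}\varphi_s(x_s,y)$, with each $\varphi_s$ in $\mathsf C^3$. Hence
$$
d\text{-conjugate}\ \Longrightarrow\ d\text{-equivalent}\ \Longrightarrow\ \text{equal }\Gamma_d\ \Longrightarrow\ \text{equal }\Psi_{\mathrm{ST}}. \tag{1}
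$$

## 3 Expressivity under Path Deletion

We begin with joint reading, then reduce the number of path vertices examined together. We finish with the pattern hierarchy and the witnesses for sharpness. Complete proofs are in the appendices.

### 3.1 Expressivity of joint reading

Let $B$ be the adjacency matrix of $G-P$, and put $a_\ell(u)=((\mathrm{Id}+B)^\ell)_{uu}$ for $u\notin S$.

**Theorem 1 (Components from joint reading).** *For every digraph and every query,*
$$
\operatorname{comp}(G-P)=\sum_{u\notin S}\ \lim_{\ell\to\infty}\frac{a_\ell(u)^2}{a_{2\ell}(u)}. \tag{2}
$$
*For $r=\lceil\log_2 n\rceil+2$, the round-$r$ block and the round-$r$ column of $u$ determine the summand at $u$. In particular, $\Gamma^{(r)}$ determines $\operatorname{comp}(G-P)$.*

*Proof sketch.* The summands on a strong component are the diagonal entries of its Perron projection, which has trace one. They depend only on closed walks that avoid $S$. Counting these walks requires the block and a single column (Appendices A.1 and A.2). ∎

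**Corollary 2.** *For $k\ge2$, the stable $k$-FWL color of a $k$-tuple $P$ in a digraph determines $\operatorname{comp}(G-P)$.*

This follows from (1) with $d=k$. Walk counts therefore do detect separating pairs with three variables, once the comparison of two off-path vertices is replaced by a sum over one.

The depth in Theorem 1 is optimal up to an additive constant (Appendix C.3). On graphs of bounded size, an Edge–Vertex Transformer can encode stable colors injectively (Guichaoua and Laine, 2026, Theorem 1). The count is thus available to a sufficiently large joint reader of its cache. We make no claim about width or training.

### 3.2 Expressivity of higher-order selection

Corollary 2 examines the entire query at once. Short subqueries are enough.

**Theorem 3 (Components from short subqueries).** *Let $G$ be a graph in which every query vertex has degree at most $\Delta$, where $\Delta\ge1$, and let*
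$$
d=\lfloor\log_2\Delta\rfloor+2 .
$$
*Then $\Gamma_d(G,P)$ determines the number of components of $G-P$ with each attachment set.*

*For arbitrary digraphs with $n\ge2$, the profile $\Gamma_{\lfloor\log_2n\rfloor+1}$ determines $\Gamma$, and hence $\operatorname{comp}(G-P)$.*

*Proof sketch.* The unit weight of a component can be placed on its edges to $S$. We then need only the columns of the neighbors of each $p_s$. These form a multiset of at most $\Delta$ words, which is determined by its projections onto $\lfloor\log_2\Delta\rfloor+1$ coordinates. One further row identifies the neighbors of $p_s$ (Appendices A.3 and A.4). ∎

In a cubic graph, for example, the 3-FWL colors of the triples inside a vertex set decide whether that set is a separator, whatever its size.

**Theorem 4 (Component sizes).** *Let $G$ be a graph in which every query vertex has degree at most $\Delta$, where $\Delta\ge1$, and let $j=\lfloor\log_2\Delta\rfloor+1$. If $(G,P)$ and $(H,Q)$ are $(j^2+1)$-equivalent, then $G-P$ and $H-Q$ have the same multiset of component sizes.*

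*Proof sketch.* A discrete divergence identity expresses the size of the component of $u$ as a sum over its boundary edges. This sum is determined by $\Gamma_{j+1}$ of the extended query $(P,u)$. A second projection argument matches the neighbors $u$ of each query vertex between the two inputs (Appendix A.5). ∎

### 3.3 Selection, joint reading, and marking: a hierarchy of patterns

Write $\hom(F,G)$ for the number of homomorphisms from $F$ to $G$. A *branch vertex* is a vertex of degree at least three.

**Theorem 5 (Countable patterns).** *Let $F$ be a connected graph. Over all graphs and queries, $\hom(F,G-P)$ is determined*

1. *by $\Psi_{\mathrm{ST}}$ if and only if $F$ has no branch vertex;*
2. *by $\Gamma$ if and only if $F$ has at most one branch vertex;*
3. *by $\Psi_{\mathrm{PM}}$ if and only if $F$ has treewidth at most two.*

*Each negative statement has witnesses with at most four query vertices.*

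*Proof sketch.* A pattern with one branch vertex consists of paths and cycles glued at that vertex, so its rooted count is a product of walk counts. For the converse, we put a parity twist at a branch vertex and delete vertices lying over its neighbors. Selection misses the twist. If there is a second branch vertex, the twist can also be moved away from whichever column is being read (Appendix B). ∎

**Remark 6 (Deleting only the edges of the path).** Selection suffices to count components when only the edges of the path are removed from a graph. The Laplacian $L$ then becomes $L-M$, where $M$ is supported on $S\times S$ and is known from the block. We have
$$
\det(\lambda\,\mathrm{Id}-L+M)=\det(\lambda\,\mathrm{Id}-L)\,\det\bigl(\mathrm{Id}+M_{SS}\,[(\lambda\,\mathrm{Id}-L)^{-1}]_{SS}\bigr).
$$
By Lemma A.1, the block determines the right side, and hence the multiplicity of the eigenvalue zero.

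### 3.4 Sharpness of the order bounds

**Proposition 7 (Conjugate witnesses).**

1. *For every $d\ge3$, there is a connected graph with $2^{d-1}+2d$ vertices and maximum degree $\max\{d,2^{d-2}\}$ that has two $(d-1)$-conjugate queries of length $d$, exactly one of which disconnects it.*
2. *For every $k\ge3$, there is a graph with $8k$ vertices and maximum degree four that has two $(k-1)$-conjugate queries of length $k$, whose deletions leave connected graphs with different numbers of spanning trees. For $k\ge7$, the two queries have the same joint profile.*

*Proof sketch.* In both constructions, a query chooses one vertex from each of several pairs, and automorphisms can change any even number of choices. In the first, the parity of the choices decides whether a vertex is isolated. In the second, it changes a Laplacian determinant (Appendices C.1 and C.2). ∎

**Corollary 8 (Exact order of separator detection).** *Let $k,\Delta\ge3$. Consider graphs of maximum degree at most $\Delta$ and queries of length at most $k$. The least order of an equivariant cache from which selection decides whether $G-P$ is connected is*
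$$
\min\{k,\ \lfloor\log_2\Delta\rfloor+2\}.
$$

*Proof.* Let $d$ be this minimum. The $d$-FWL coloring suffices by (1) and Theorems 1 and 3. Since $3\le d\le\Delta$ and $2^{d-2}\le\Delta$, Proposition 7(1) excludes every smaller order. ∎

The same witnesses, padded with isolated vertices, show that the order $\lfloor\log_2n\rfloor+1$ in Theorem 3 is optimal for counting components whenever $2^{d-1}+2d\le n<2^d$.

At maximum degree four, order four thus decides *whether* $G-P$ has a spanning tree, while order at least $n/8$ can be necessary to tell *how many* it has. Marking determines this number (Appendix B.1). Appendix C.3 explains how to make the witnesses simple paths.

## 4 Conclusion and Open Questions

A pair cache of the intact graph contains the number of components left by every vertex deletion. Joint reading extracts this number, and it needs to combine only logarithmically many rows at a time. The three access profiles differ on natural properties of $G-P$, and their countable patterns admit exact descriptions.

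Two questions remain open. Does the joint profile determine the sizes of the components of $G-P$? What is the least cache order that determines these sizes at maximum degree $\Delta$? Our bounds place it between $\lfloor\log_2\Delta\rfloor+2$ and $(\lfloor\log_2\Delta\rfloor+1)^2+1$ for $\Delta\ge3$.

## Appendix A. Detailed Analysis of Components

Every profile records which query positions coincide. Dropping repeated positions preserves $G-P$ and all hypotheses. We therefore assume that the query vertices are distinct and index $S$ by $[k]$.

### A.1 Walks that avoid the path

**Lemma A.1 (Walk counts from colors).** *The color $c^r_{ij}$ determines $(A^\ell)_{ij}$ and $(A^\ell)_{ji}$ for $\ell\le2^r$. If $r\ge1$, it also determines $n$ and $c^{r-1}_{jj}$. In a graph with Laplacian $L$, the color $c^\star_{ij}$ determines the spectrum of $L$, all entries $(L^\ell)_{ij}$, and the entry $L^+_{ij}$ of the pseudoinverse.*

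*Proof.* The first claim holds for $r=0$. It follows inductively from
$$
(A^{a+b})_{ij}=\sum_u(A^a)_{iu}(A^b)_{uj},\qquad (A^{a+b})_{ji}=\sum_u(A^b)_{ju}(A^a)_{ui}.
$$
The multiset in $c^r_{ij}$ has $n$ entries. Exactly one has a diagonal second color, and that color is $c^{r-1}_{jj}$.

A stable color determines $L_{ij}$, and the same product rule gives $(L^\ell)_{ij}$. The multiset of diagonal colors then gives all traces $\operatorname{tr}L^\ell$, hence the spectrum. Finally, $L^+$ is a polynomial in $L$ whose coefficients depend only on the spectrum. ∎

We use three matrices of formal power series, in which $z$ records length.

- $R=\sum_\ell z^\ell A^\ell$ counts all walks.
- $\widetilde R$ counts walks with no vertex in $S$.
- $\Phi_{us}$, for $u\in V$ and $s\in S$, counts walks from $u$ to $s$ that meet $S$ only at their last vertex.

**Lemma A.2 (First visit to the path).** *We have*
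$$
\Phi=R_{VS}R_{SS}^{-1},\qquad \widetilde R=R-R_{VS}R_{SS}^{-1}R_{SV}. \tag{3}
$$
*Consequently, the block and the column of $u$ determine $\Phi_{uS}$, $\widetilde R_{uu}$ and $(\widetilde R\mathbf 1)_u$. Together with the column of $v$ and the color $c^\star_{uv}$, they determine $\widetilde R_{uv}$.*

*Proof.* Splitting a walk at its first visit to $S$ gives $R=\widetilde R+\Phi R_{SV}$. Since $\widetilde R_{VS}=0$, we get $R_{VS}=\Phi R_{SS}$. The constant term of $R_{SS}$ is the identity, so $R_{SS}$ is invertible and (3) follows.

The consequences follow from Lemma A.1. For row sums, we use that $c^\star_{vv}$ determines the multiset of colors in row $v$, and hence $(R\mathbf 1)_v$. ∎

### A.2 Proof of Theorem 1

**The formula.** Let $C$ be a strong component of $G-P$, with adjacency matrix $B_C$. The matrix $\mathrm{Id}+B_C$ is irreducible with positive diagonal, so it is primitive. By the Perron–Frobenius theorem, there are $\lambda>0$ and positive vectors $x,y$ with $y^\top x=1$ such that
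$$
\lambda^{-\ell}(\mathrm{Id}+B_C)^\ell\longrightarrow xy^\top. \tag{4}
$$
A closed walk of $G-P$ at $u\in C$ stays in $C$. Thus $\lambda^{-\ell}a_\ell(u)\to x_uy_u>0$, and
$$
\frac{a_\ell(u)^2}{a_{2\ell}(u)}\longrightarrow x_uy_u .
$$
These limits sum to one over $C$, which proves (2).

**Access to the summands.** We have $2^{r-1}\ge2n$. By Lemma A.1, the round-$r$ block and column determine $n$, and they determine $R_{SS}$, $R_{uS}$, $R_{Su}$ and $R_{uu}$ modulo $z^{2n}$. By (3), they determine $(B^\ell)_{uu}$ for $\ell<2n$.

By the Cayley–Hamilton theorem, the sequence $((B^\ell)_{uu})_{\ell\ge0}$ satisfies a monic linear recurrence of order at most $n$. The difference of two such sequences satisfies one of order at most $2n$. The first $2n$ terms therefore determine the whole sequence, and hence every $a_\ell(u)$.

Finally, the column of $p_t$ is the unique column with a diagonal color in position $t$. Thus $\Gamma^{(r)}$ determines both the block and the multiset of columns of $V\setminus S$. ∎

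### A.3 Recovering columns from a few rows

The next lemma is the null-design bound for words over an arbitrary alphabet. We include its short proof.

**Lemma A.3.** *Let two multisets of words of the same length each have size less than $2^j$. If their projections onto every set of at most $j$ coordinates agree, then they are equal.*

*Proof.* Call a finitely supported integer function on words *$j$-null* if it sums to zero over every set obtained by prescribing at most $j$ letters. We show that the positive values of a nonzero $j$-null function $f$ sum to at least $2^j$. Applying this to the difference of the two multiplicity functions proves the lemma.

For $j=0$, the function is nonzero with total sum zero, so it has a positive value. For $j\ge1$, its support contains two words, which differ at some coordinate. Prescribing either of their letters at that coordinate gives two restrictions of $f$. These are nonzero, $(j-1)$-null, and have disjoint supports. Each contributes at least $2^{j-1}$. ∎

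**Lemma A.4.** *In a graph, if $p_s$ has degree less than $2^j$, then $\Gamma_{j+1}$ determines the multiset of columns of the neighbors of $p_s$.*

*Proof.* Let $|I|\le j$. In $\Gamma(G,P_{I\cup\{s\}})$, keep the columns whose entry at $s$ records an edge, and project them onto $I$. This gives every projection of the desired multiset onto at most $j$ coordinates, including its size. Apply Lemma A.3. ∎

### A.4 Proof of Theorem 3

The statement for digraphs is Lemma A.3 applied to the $n$ columns, followed by Theorem 1. For the first statement, note that $\Gamma_d$ determines the block by (1).

**Empty attachment sets.** These components are the components of $G$ that miss $S$. The color $c^\star_{uu}$ determines the number of vertices $v$ with $R_{uv}\ne0$, which is the size of the component of $u$ in $G$. The block therefore determines the multiset of component sizes of $G$. It also shows which query vertices share a component of $G$, and the size of that component. Removing these components leaves the number and sizes of those with empty attachment set.

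**Nonempty attachment sets.** For $v\notin S$, let $b_v$ be the number of neighbors of $v$ in $S$. For $u\notin S$ with $b_u>0$, define
$$
\omega(u)=\lim_{\ell\to\infty}\frac{((\mathrm{Id}+B)^\ell)_{uu}}{((\mathrm{Id}+B)^\ell b)_u}.
$$
Let $C$ be the component of $u$ in $G-P$. Since $B$ is symmetric, we may take $x=y$ in (4). This gives
$$
\omega(u)=\frac{x_u}{\sum_{v\in C}b_vx_v}.
$$
Writing $N(s)$ for the neighborhood of $s$, we obtain
$$
\sum_{s\in S}\ \sum_{u\in N(s)\cap C}\omega(u)=\sum_{u\in C,\ b_u>0}b_u\,\omega(u)=1. \tag{5}
$$

We have $\sum_\ell z^{\ell+1}(B^\ell b)_u=(\Phi\mathbf 1)_u$, and the attachment set of $C$ is $\{s:\Phi_{us}\ne0\}$. By Lemma A.2, the block and the column of $u$ therefore determine both $\omega(u)$ and this attachment set.

By (5), the number of components with attachment set $T\ne\varnothing$ is the sum of $\omega(u)$ over all $s\in S$ and all $u\in N(s)\setminus S$ whose component has attachment set $T$. Since $\Delta<2^{d-1}$, Lemma A.4 supplies every column in this sum. ∎

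### A.5 Proof of Theorem 4

Components with empty attachment set were treated in Appendix A.4. Write $C(u)$ for the component of $u$ in $G-P$.

**The size of one component.** We claim that $\Gamma_{j+1}(G,(P,u))$ determines $|C(u)|$ for $u\notin S$. Let $K$ be the component of $u$ in $G$. Then
$$
LL^+e_u=e_u-\mathbf 1_K/|K|.
$$
Sum the coordinates of this identity over $C(u)$. The contributions of the edges inside $C(u)$ cancel, leaving
$$
1-\frac{|C(u)|}{|K|}=\sum_{s\in S}\ \sum_{v\in N(s)\cap C(u)}\bigl(L^+_{uv}-L^+_{us}\bigr). \tag{6}
$$
The block of $(P,u)$ determines $|K|$ and each $L^+_{us}$. For each $s\in S$, Lemma A.4 gives the multiset of columns of $N(s)$ with respect to $(P,u)$. Such a column includes $c^\star_{uv}$, so it gives $L^+_{uv}$. By Lemma A.2, it also decides whether $\widetilde R_{uv}\ne0$, that is, whether $v\in C(u)$. Equation (6) proves the claim.

**Matching neighbors.** Fix $s\in[k]$. Associate to each neighbor $u$ of $p_s$ a word with one letter for each $I\subseteq[k]$ with $|I|\le j$. This letter is the $\mathsf C^{j+2}$-type of $(P_I,u)$. Do the same for the neighbors of $q_s$ in $H$. On these two finite graphs, each such type is defined by one formula.

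Prescribing at most $j$ letters, together with adjacency to $p_s$, involves at most $j^2+1$ query vertices. The number of neighbors with these letters is therefore expressed by a $\mathsf C^{j^2+2}$ formula about one subquery of length at most $j^2+1$. By hypothesis, this number is the same in $G$ and $H$.

Lemma A.3 now gives a word-preserving bijection $u\mapsto u'$ from $N(p_s)$ to $N(q_s)$. It preserves membership in the query. The extended queries $(P,u)$ and $(Q,u')$ are $(j+1)$-equivalent: the letters cover the subqueries that contain the new position, and the hypothesis covers the others.

For $u\notin S$, relation (1) and the claim give $|C(u)|=|C(u')|$ and $\omega(u)=\omega(u')$. By (5), the number of components of size $m$ with nonempty attachment set is
$$
\sum_{s\in S}\ \sum_{u\in N(s)\setminus S}\omega(u)\,\mathbf 1_{\{|C(u)|=m\}}.
$$
The bijections show that this number agrees in the two graphs. ∎

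## Appendix B. Proof of the Pattern Hierarchy

### B.1 Countable patterns

**Selection.** A connected graph without branch vertices is a path or a cycle. Its homomorphism count into $G-P$ is a coefficient of one of the following series, obtained from (3):
$$
\mathbf 1^\top\widetilde R\mathbf 1=\mathbf 1^\top R\mathbf 1-(\mathbf 1^\top R)_S\,R_{SS}^{-1}\,(R\mathbf 1)_S,
\qquad
\operatorname{tr}\widetilde R=\operatorname{tr}R-\operatorname{tr}\bigl(R_{SS}^{-1}(R^2)_{SS}\bigr).
$$
By Lemma A.1 and the standard facts on stable colors, the block determines every term on the right. The second series also gives the adjacency spectrum of $G-P$.

**Joint reading.** A connected graph with exactly one branch vertex $x$ consists of cycles through $x$ and paths starting at $x$, otherwise disjoint. The number of its homomorphisms into $G-P$ that send $x$ to $u$ is a product of coefficients of $\widetilde R_{uu}$ and $(\widetilde R\mathbf 1)_u$. Apply Lemma A.2 and sum over the columns.

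**Marking.** Inputs with equal marked profiles satisfy the same $\mathsf C^3$ sentences, with the marks read as unary predicates. Restricting quantifiers to unmarked vertices shows that $G-P$ and $H-Q$ are $\mathsf C^3$-equivalent. Such graphs have the same homomorphism counts from all graphs of treewidth at most two (Dvořák, 2010). By Lemma A.1 and the matrix-tree theorem, they also have the same number of spanning trees.

Conversely, for every $F$ of treewidth at least three, there are $\mathsf C^3$-equivalent graphs with different homomorphism counts from $F$ (Neuen, 2024). Add an isolated vertex to each and take it as the query. The marked profiles agree, which completes part 3.

### B.2 A parity construction

We treat the remaining negative statements together. In each case we choose a path $W$ in $F$ starting at a branch vertex $x$. We also choose a set $U$ disjoint from $W$, each vertex of which has a neighbor on $W$.

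- For selection, let $W=(x)$ and let $U$ consist of three neighbors of $x$. Let $Y_1=\{x\}$, and let $Y_2,Y_3,Y_4$ be the singletons of $U$.
- For joint reading, let $W$ be a shortest path from $x$ to another branch vertex $y$. Since $W$ is induced, each of $x,y$ has at least two neighbors off $W$. Choose two for each, and let $U$ be the union of these two pairs. Whether $|U|$ is two, three or four, it has a partition into sets $Y_3,Y_4$ that each meet both pairs. Let $Y_1=\{x\}$ and $Y_2=W-x$.

Form $F^+$ from $F$ by adding a vertex $o$ and making $U\cup\{o\}$ a clique. The four sets $Y_i$ are disjoint, connected, and pairwise adjacent in $F^+$.

Let $E^+(v)$ be the set of edges of $F^+$ at $v$, and fix $E'\subseteq E(F)$. The graph $X_\varnothing[E']$ has vertices $(v,a)$, where $v\in V(F^+)$ and $a\in\mathbb F_2^{E^+(v)}$ has even weight. Vertices $(v,a)$ and $(v',a')$ are adjacent when $vv'\in E'$ and $a_{vv'}=a'_{vv'}$. The graph $X_w[E']$ is defined in the same way, except that the vectors over $w$ have odd weight. We omit $E'$ when it is fixed, and write $\pi(v,a)=v$.

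For $D\subseteq E(F^+)$, let $\theta_D$ add to each $(v,a)$ the indicator vector of $D\cap E^+(v)$. If the odd-degree vertices of $D$ form the set $\{x\}\triangle\{w\}$, then $\theta_D$ is an isomorphism from $X_w$ to $X_x$.

Call a pair $(\alpha,\beta)$ of vertices of $X_\varnothing$ *matched* with the pair $(\theta_D\alpha,\theta_D\beta)$ of $X_x$ if $D$ is as above and $w$ lies in a set $Y_i$ avoiding $\pi\alpha$ and $\pi\beta$. This makes sense because $X_\varnothing$ and $X_w$ coincide away from the fiber over $w$.

**Lemma B.1.** *Matched pairs have the same stable color.*

*Proof.* We use induction on the round. Initial colors agree because $\theta_D$ is an isomorphism.

For the inductive step, fix a matched pair, with $D$ and $w\in Y_i$ as above. For each $v\in V(F^+)$, one of the four sets, say $Y_h$, avoids $\pi\alpha$, $\pi\beta$ and $v$. Choose a path inside $Y_i\cup Y_h$ from $w$ to some $w'\in Y_h$. Let $D'$ be the symmetric difference of $D$ and the edge set of this path.

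The path avoids $\pi\alpha$ and $\pi\beta$, so $\theta_{D'}$ agrees with $\theta_D$ on $\alpha$ and $\beta$. Since $v\ne w'$, the map $\theta_{D'}$ is a bijection between the fibers over $v$ in $X_\varnothing$ and $X_x$. For each $\gamma$ in the first fiber, both $(\alpha,\gamma)$ and $(\gamma,\beta)$ are matched with their images under $\theta_{D'}$. Combining these bijections over all $v$ shows that the two refinement multisets agree. ∎

In both graphs, take the query $P=((s,0))_{s\in U}$. With $D=\varnothing$ and $w=x$, every pair of vertices outside the fiber over $x$ is matched with itself. The selected profiles therefore agree, as do the columns of all vertices outside this fiber.

In the construction for joint reading, let $D$ consist of the first edge $xw$ of $W$. Then $w\in Y_2$, the set $Y_2$ avoids $U\cup\{x\}$, and $\theta_D$ fixes the query. Hence $\theta_D$ preserves the columns of the fiber over $x$, and the joint profiles agree. These conclusions hold for every $E'$.

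### B.3 The homomorphism counts differ

Suppose that
$$
\hom(F,X_\varnothing[E']-P)=\hom(F,X_x[E']-P)\qquad\text{for all }E'\subseteq E(F).
$$
Consider homomorphisms $\varphi$ into either graph for $E'=E(F)$. The projection $\pi\varphi$ is an endomorphism of $F$, because the fiber over $o$ consists of isolated vertices. The map $\varphi$ remains a homomorphism for a smaller $E'$ exactly when $\pi\varphi$ sends all edges into $E'$.

By inclusion–exclusion over $E'$, the two graphs have equally many homomorphisms avoiding $P$ whose projection covers every edge of $F$. Such a projection is surjective on vertices, so it is an automorphism of $F$. Divide by $|\operatorname{Aut}F|$. The two graphs then have equally many *sections* avoiding $P$, where a section is a homomorphism with $\pi\varphi=\mathrm{id}$.

For $T\subseteq U$, let $n_\varnothing(T)$ and $n_x(T)$ count the sections with $\varphi(t)=(t,0)$ for all $t\in T$. A second inclusion–exclusion gives
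$$
\sum_{T\subseteq U}(-1)^{|T|}\bigl(n_\varnothing(T)-n_x(T)\bigr)=0. \tag{7}
$$

If $T\ne U$, choose $s\in U\setminus T$. Let $D$ be a path in $F^+$ that runs from $x$ along $W$, then to $s$, and then to $o$. The isomorphism $\theta_D:X_o\to X_x$ fixes the fibers over $T$ pointwise. The graphs $X_o$ and $X_\varnothing$ have the same sections, since $o\notin V(F)$. Thus $n_\varnothing(T)=n_x(T)$.

For $T=U$, the zero section gives $n_\varnothing(U)>0$. A section counted by $n_x(U)$ would assign a bit to each edge of $F$, with odd sum at $x$ and even sum at every other vertex. This is impossible, because every edge has two ends. Hence $n_x(U)=0$.

Exactly one term of (7) is therefore nonzero, a contradiction. Some $E'$ gives equal profiles and different counts, with $|U|\le4$. This completes the proof of Theorem 5. ∎

## Appendix C. Witnesses for Sharpness

### C.1 Separators

We prove Proposition 7(1). Take vertices $a_i^0,a_i^1$ for $i\in[d]$, and one vertex for each even-weight word $w\in\mathbb F_2^d$. Join $w$ to $a_i^{w_i}$ for every $i$. The graph is connected, each word has degree $d$, and each other vertex has degree $2^{d-2}$.

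For $q\in\mathbb F_2^d$, let $P_q=(a_i^{q_i})_i$. Translation by an even word induces an automorphism. Any assignment to $d-1$ coordinates extends to an even word, so all the queries $P_q$ are $(d-1)$-conjugate.

If $q$ is even, deleting $P_q$ isolates the vertex $q$. If $q$ is odd, one vertex remains from each pair, and the neighborhoods of the words are exactly the odd subsets of these $d$ vertices. No such neighborhood is empty. Since $d\ge3$, any two of the $d$ vertices lie in a common one. The remaining graph is therefore connected. ∎

### C.2 Spanning trees

We prove Proposition 7(2). For $i\in\mathbb Z_k$ and signs $a,b,\eta\in\{\pm1\}$, take vertices $x_i^a$, $m_i^{a,b}$ and $p_i^\eta$. Join $m_i^{a,b}$ to $x_i^a$, $x_{i+1}^b$ and $p_i^{ab}$. There are $8k$ vertices, of degrees four, three and two.

For $\varepsilon\in\{\pm1\}^k$, let $P_\varepsilon=(p_i^{\varepsilon_i})_i$. Every $\sigma\in\{\pm1\}^k$ induces an automorphism with
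$$
x_i^a\mapsto x_i^{\sigma_ia},\qquad p_i^\eta\mapsto p_i^{\sigma_i\sigma_{i+1}\eta}.
$$
Any $k-1$ of the products $\sigma_i\sigma_{i+1}$ can be prescribed, so all these queries are $(k-1)$-conjugate. For $k\ge7$ we have $8k<2^{k-1}$, and Lemma A.3 shows that their joint profiles agree.

Each graph $G-P_\varepsilon$ is connected. The involution $\sigma=(-1,\dots,-1)$ fixes every $p_i^\eta$. The Laplacian of $G-P_\varepsilon$ therefore splits into its actions on even and odd functions. On even functions, changing $\varepsilon_i$ only exchanges the coordinates of the two orbits $\{m_i^{a,b}:ab=\eta\}$, for $\eta=\pm1$. The spectrum of the even part, which includes the eigenvalue zero, is thus independent of $\varepsilon$.

An odd function takes values $a\xi_i$ at $x_i^a$, values $a\mu_{i,ab}$ at $m_i^{a,b}$, and zero elsewhere. In these coordinates the Laplacian is
$$
\begin{pmatrix}4\,\mathrm{Id}&-N^\top\\-N&D\end{pmatrix}.
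$$
Row $(i,\eta)$ of $N$ is $e_i+\eta e_{i+1}$. The diagonal matrix $D$ has entry $2$ at $(i,\varepsilon_i)$ and entry $3$ at $(i,-\varepsilon_i)$.

Let $Z_\varepsilon$ be the adjacency matrix of the $k$-cycle with edge signs $\varepsilon_i$. Taking a Schur complement, the determinant of the odd part is
$$
6^k\det\Bigl(\tfrac73\,\mathrm{Id}-\tfrac16Z_\varepsilon\Bigr)=\det(14\,\mathrm{Id}-Z_\varepsilon)=\gamma_k-2\prod_i\varepsilon_i .
$$
Here $\gamma_k$ does not depend on $\varepsilon$, because only the two full cyclic permutations contribute sign-dependent terms. By the matrix-tree theorem, the number of spanning trees is this determinant times a positive constant independent of $\varepsilon$. It differs for the two values of $\prod_i\varepsilon_i$. ∎

### C.3 Simple paths and refinement depth

**Simple paths.** The witnesses of length $k\ge2$ above can be turned into simple paths in connected graphs. Add $k-1$ new vertices, each adjacent to all old vertices, and insert them between consecutive query vertices. This leaves $G-P$ unchanged, and automorphisms extend by fixing the new vertices.

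By induction on the round, the new color of a pair of old vertices is determined by its old stable color. The color between an old vertex and a new one is determined by the old vertex's diagonal color. Colors between new vertices depend only on equality and on the multiset of old colors. Equality of selected or joint profiles is therefore preserved.

This operation does not preserve degree bounds. In Appendix C.1, one can instead join both vertices of pair $i$ to both vertices of pair $i+1$, for $i<d$. The queries become induced paths, the proof is unchanged, and degrees increase by at most four.

**Refinement depth.** Compare a cycle of length $2m$ with two cycles of length $m$. Add an isolated vertex to each graph and take it as the query, so that $n=2m+1$. Orient the cycles for reference, and suppose that $m>2^{r+1}$.

For each $t\le r$, the round-$t$ color of two cycle vertices depends only on their offset if they are within distance $2^t$, and is constant otherwise. All cycle vertices have the same color to the query, and these colors are the same in both graphs. This follows by induction on $t$: the balls of radius $2^{t-1}$ around two vertices are either disjoint or overlap exactly as they would on the integer line.

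The profiles $\Gamma^{(r)}$ thus agree, while the numbers of components are one and two. Hence $\log_2n-O(1)$ rounds are necessary in Theorem 1.
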